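# PHASE TRANSITIONS FOR FUSION OF GREEDY ALGORITHMS IN GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusion of Algorithms for Compressed Sensing (FACS) solves a least-squares problem on the union of the supports found by several algorithms. We ask whether this can move the phase transition, giving exact recovery from a number of measurements at which every participant fails. We consider noiseless Gaussian measurements and a random support of size $K=N^{\theta+o(1)}$, $0<\theta<1$. The signal has polynomial dynamic range, and its *effective sparsity* $\kappa\le K$ is assumed to be of order $K$.

Orthogonal Matching Pursuit (OMP) with $K$ steps has its transition at $2\kappa\log N$ measurements. Fusing two runs on slightly rescaled columns moves it to $2\kappa\log(N/n)$, where $n$ counts the entries of nearly minimal magnitude and is assumed to have a growth exponent. The gain is a factor $1/(1-\theta)$ for Rademacher signals, and there is no gain to leading order for Gaussian signals. We also prove that no fusion of greedy procedures selecting $KN^{o(1)}$ distinct atoms in total succeeds a constant factor below $2\kappa\log(N/K)$, even if Basis Pursuit is added as a participant. This bound is tight.

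***Index Terms***: Compressed Sensing, Fusion, Phase Transition, Greedy Pursuits, Support Recovery

## 1. INTRODUCTION

Ambat, Chatterjee and Hari [1] proposed FACS and tested it with OMP, Subspace Pursuit (SP) and Basis Pursuit (BP). Their guarantee is conditional: fusion improves on a participant if the joint support misses sufficiently less of the signal than that participant does. It does not say when this happens. In particular, the observed gains might be confined to the narrow window in which some participant is about to succeed anyway.

This paper asks whether fusion can change the leading term of the number of measurements, and by how much. The answer depends on the smallest entries of the signal. When many entries are close to the minimal magnitude, two runs of OMP already attain a limit that no fusion of greedy procedures with a near-linear budget of atoms can pass. This limit can lie strictly below the transitions of both OMP and BP.

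*Relation to prior work:* The guarantees in [1] and in its extension to multiple measurement vectors [2] take the quality of the joint support as given. Combining randomized runs goes back to [3] and [4], and [4] uses rescaled columns. We know of no earlier determination of a phase transition for FACS.

Tropp and Gilbert [5] showed that $O(K\log N)$ measurements suffice for OMP. Fletcher and Rangan [6] improved this to $(2+\epsilon)K\log(N-K)$, and we use their Brownian description of the residuals. With extra steps, the order improves to $K\log(N/K)$ [7, 8]. Theorem 1 gives the exact constants for both versions of OMP in our regime. Quantities like our $\kappa$ appear in the analysis of sequential detection [9] and of message passing [10].

The threshold of BP is $2K\log(N/K)$ [11]. For binary signals, there is evidence of a computational barrier at this scale from the overlap gap property [12] and from low-degree polynomials [13]. Theorem 3 is an unconditional lower bound for greedy procedures with arbitrary selection rules. Its count of partial overlaps is in the spirit of [12].

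## 2. COMPRESSED SENSING: MODEL AND BACKGROUND

We observe $\mathbf b=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries. The signal is formed by placing given non-zero values $\xi_1,\dots,\xi_K$ at uniformly random distinct positions, independently of $\mathbf A$. Its support is $\mathcal S$, and its extreme non-zero magnitudes are $\xi_{\min}$ and $\xi_{\max}$.

**Definition 1.** *The effective sparsity is*
$$\kappa=\max_{u>0}\ \frac1{u^2}\sum_{i:\,|\xi_i|\le u}\xi_i^2\ \in[1,K].\tag{1}$$
*Let $\gamma=(\log N)^{-1/4}$ and $n(u)=|\{i:|\xi_i|\le e^u\xi_{\min}\}|$. The signal has floor exponent $\nu$ if both $n(\gamma)$ and $n(4\gamma)$ equal $N^{\nu+o(1)}$.*

Throughout, $N\to\infty$, and we assume that for constants $\theta\in(0,1)$ and $\alpha,h,C>0$,
$$K=N^{\theta+o(1)},\qquad \kappa\ge hK,\qquad \frac{\xi_{\max}}{\xi_{\min}}\le N^C,\qquad M=(2\alpha+o(1))\,\kappa\log N.\tag{2}$$
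A floor exponent, necessarily in $[0,\theta]$, is needed only in Theorem 2.

*Notations:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbf a_j$ is column (atom) $j$ of $\mathbf A$. "W.h.p." means with probability tending to one. Inequalities are asserted for large $N$. We put
$$k=\lfloor K/\log N\rfloor,\qquad \mu^2=M/\kappa=(2\alpha+o(1))\log N.$$
For a maximizer $u_*$ in (1), the *weak atoms* are $\mathcal W=\{j\in\mathcal S:|x_j|\le u_*\}$. Note that $|\mathcal W|\ge\kappa$.

**Lemma 1.** *There are $\delta=o(1)$ and a constant $c>0$ such that the following event $E$ holds w.h.p. For every $\mathcal F\subset\mathcal S^c$, the eigenvalues of $\mathbf A_{\mathcal S\cup\mathcal F}^T\mathbf A_{\mathcal S\cup\mathcal F}/M$ lie in $[1-\delta,1+\delta]$ if $|\mathcal F|\le k$, and are at least $c^2$ if $|\mathcal F|\le K$.*

*Proof:* For $m\le M$, the singular values of an $M\times m$ standard Gaussian matrix are within $\sqrt m+u$ of $\sqrt M$, except with probability $2e^{-u^2/2}$ [14]. It suffices to treat $|\mathcal F|=k$ and $|\mathcal F|=K$.

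There are at most $N^k\le e^K$ sets of size $k$. Taking $u=2\sqrt K$ proves the first claim, since $K=o(M)$.

There are at most $N^K\le e^{C_1M}$ sets of size $K$, for a constant $C_1$. Hence w.h.p. all the corresponding submatrices have norm at most $C_2\sqrt M$. Take a $(c/C_2)$-net of the unit sphere of $\mathbb R^{2K}$ with $e^{o(M)}$ points. A singular value below $c\sqrt M$ gives a net point whose image has norm at most $2c\sqrt M$. For a fixed set and point, this has probability at most $(2c\sqrt e)^M$. A union bound finishes the proof for small $c$. ∎

## 3. FUSION OF GREEDY ALGORITHMS

### 3.1. Fusion of Two Tilted Pursuits

Let $\rho=e^{-3\gamma}$, so that $\rho\to1$. A *tilted OMP* is OMP applied to $\mathbf A\,\mathrm{diag}(\boldsymbol\omega)$ without renormalizing the columns, where $\boldsymbol\omega\in[\rho,1]^N$ is independent of $(\mathbf A,\mathbf x)$. Ordinary OMP is the case $\boldsymbol\omega=\mathbf 1$.

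Explicitly, start from $\mathcal T_0=\emptyset$. Let $\mathbf r_t$ be the component of $\mathbf b$ orthogonal to the columns in $\mathcal T_t$, and put
$$s_j(t)=\frac{\langle\mathbf a_j,\mathbf r_t\rangle}{\|\mathbf r_t\|},\qquad \ell_t=\max_{j\notin\mathcal T_t}\omega_j|s_j(t)|.$$
Step $t$ adds a maximizing index to $\mathcal T_t$, with ties broken by index. The run stops if $\mathbf r_t=\mathbf 0$. We call $\ell_t$ the *level*. As a participant, the pursuit returns $\mathcal T_K$.

---
**Algorithm 1** FACS with two tilted pursuits

**Inputs:** $\mathbf A$, $\mathbf b$, $K$. Let $\Omega_1$ be the odd indices and $\Omega_2$ the even indices.

1. For $p=1,2$, run $K$ steps of OMP with weight $1$ on $\Omega_p$ and weight $\rho$ elsewhere.
2. Let $\Gamma$ be the union of the two supports.
3. Let $\hat{\mathcal T}\subset\Gamma$ index the $K$ largest magnitudes of $\mathbf A_\Gamma^\dagger\mathbf b$.

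**Output:** the least-squares estimate $\hat{\mathbf x}$ on $\hat{\mathcal T}$.

---

Steps 2 and 3 and the output are the FACS rule of [1], which requires $|\Gamma|\le M$. Any $M$ columns are almost surely independent. So FACS returns $\mathbf x$ if and only if $\mathcal S\subset\Gamma$.

<u>*Theoretical Guarantees:*</u> We first prove three lemmas about one tilted OMP. Write $\mathcal U_t=\mathcal S\setminus\mathcal T_t$. The number of wrong atoms returned equals the number of missed atoms:
$$F=|\mathcal T_K\setminus\mathcal S|=|\mathcal U_K|.$$
Call a time $t$ *active* if $\mathcal U_t\ne\emptyset$ and $|\mathcal T_t\setminus\mathcal S|\le K$. All times $t<K$ are active.

**Lemma 2.** *On $E$, at every active time,*
$$\|\mathbf r_t\|\ge N^{-C-1}\|\mathbf b\|,\qquad \ell_t\ge\rho c\sqrt{M/|\mathcal U_t|}.\tag{3}$$
*If also $|\mathcal T_t\setminus\mathcal S|\le k$, then $\ell_t\ge(1-o(1))\mu$, with a deterministic $o(1)$ term that does not depend on $t$.*

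*Proof:* Drop the index $t$. The residual is a combination of the columns in $\mathcal S\cup\mathcal T$ with coefficients $\mathbf x_{\mathcal U}$ on $\mathcal U$. Hence $\|\mathbf r\|\ge c\sqrt M\|\mathbf x_{\mathcal U}\|$. Now (3) follows from $\|\mathbf b\|\le\sqrt{2MK}\,\xi_{\max}$ and
$$\|\mathbf r\|=\sum_{j\in\mathcal U}x_js_j\le\sqrt{|\mathcal U|}\,\|\mathbf x_{\mathcal U}\|\max_{j\in\mathcal U}|s_j|.$$

For the last claim, write $\mathbf A_{\mathcal U}^T\mathbf r=M\mathbf G\mathbf x_{\mathcal U}$, where $\mathbf G$ is the Schur complement of the $\mathcal T$ block in $\mathbf A_{\mathcal S\cup\mathcal T}^T\mathbf A_{\mathcal S\cup\mathcal T}/M$. Its eigenvalues lie in $[1-\delta,1+\delta]$. Let $u=\|\mathbf G\mathbf x_{\mathcal U}\|_\infty$.

An entry with $|x_j|>(1+\sqrt\delta)u$ differs from $(\mathbf G\mathbf x_{\mathcal U})_j$ by at least $\sqrt\delta\,|x_j|/2$. Such entries therefore have total energy at most $4\delta\|\mathbf x_{\mathcal U}\|^2$. Bounding the other entries by (1) gives
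$$(1-4\delta)\|\mathbf x_{\mathcal U}\|^2\le\kappa(1+\sqrt\delta)^2u^2.$$
Since $\|\mathbf r\|^2\le(1+\delta)M\|\mathbf x_{\mathcal U}\|^2$, we get $\ell\ge\rho Mu/\|\mathbf r\|\ge(1-o(1))\mu$. ∎

A wrong atom is independent of the run until it is selected. A correct atom is not, because it contributes to $\mathbf b$. We handle correct atoms in pairs. For $j\notin\mathcal S$, and for distinct $i,j\in\mathcal S$, define respectively
$$\Delta_j=\max_t|s_j(t)|,\qquad \Delta_{ij}=\max_t\frac{|x_js_i(t)-x_is_j(t)|}{\sqrt{x_i^2+x_j^2}}.$$
Each maximum is over the active times at which the indices involved are outside $\mathcal T_t$.

**Lemma 3.** *There is a constant $C_3$ such that, conditionally on $\mathbf x$, each of these variables satisfies*
$$\mathbb P(E\cap\{\Delta\ge\lambda\})\le C_3\lambda^2(\log N)\,e^{-\lambda^2/2}\qquad(\lambda\ge1).\tag{4}$$
*In particular, $\mathbb E[\Delta\mathbf 1_E]=O(\sqrt{\log\log N})$.*

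*Proof:* Let $\mathbf g=\mathbf a_j$ in the first case, and $\mathbf g=(x_j\mathbf a_i-x_i\mathbf a_j)/\sqrt{x_i^2+x_j^2}$ in the second. The latter vector is independent of $x_i\mathbf a_i+x_j\mathbf a_j$. So in both cases $\mathbf g$ is standard Gaussian and independent of $\mathbf b$ together with all the other columns.

Run the pursuit with the one or two indices involved barred from selection. This run is independent of $\mathbf g$, and it agrees with the actual run until a barred index is selected. By (3), we need only consider its residuals of norm at least $N^{-C-1}\|\mathbf b\|$.

These residuals satisfy $\langle\mathbf r_s,\mathbf r_t\rangle=\min(\|\mathbf r_s\|^2,\|\mathbf r_t\|^2)$. Given the barred run, the variables $\langle\mathbf g,\mathbf r_t\rangle$ thus have the law of a Brownian motion $B$ at the times $\|\mathbf r_t\|^2$, as in [6]. Cover these times by $1+(2C+2)\lambda^2\log N$ intervals of the form $[v,ve^{1/\lambda^2}]$. For each interval,
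$$\mathbb P\Big(\sup_{z\le ve^{1/\lambda^2}}|B_z|\ge\lambda\sqrt v\Big)\le2\exp\big(-\tfrac12\lambda^2e^{-1/\lambda^2}\big)\le2\sqrt e\,e^{-\lambda^2/2}.$$
This proves (4). Integrating (4) over $\lambda\ge2\sqrt{\log\log N}$ bounds the mean. ∎

Put $y_j=\omega_j|x_j|$. Call $(i,j)\in\mathcal S^2$ an *inversion* if $y_j\ge e^\gamma y_i$ and $i$ is selected at an active time $t$ with $j\in\mathcal U_t$. Call the inversion *late* if $|\mathcal U_t|\le k$.

**Lemma 4.** *Conditionally on $\mathbf x$, the probability that $E$ holds and a given pair is an inversion is at most $(\log N)^{-2}$. W.h.p. there is no late inversion.*

*Proof:* At an inversion, $\omega_i|s_i|=\ell_t\ge\omega_j|s_j|$. Therefore
$$|x_js_i-x_is_j|\ge\frac{\ell_t|x_j|}{\omega_i}\Big(1-\frac{y_i}{y_j}\Big)\ge\ell_t|x_j|(1-e^{-\gamma}).$$
Also $|x_i|\le|x_j|/\rho$, so $\Delta_{ij}\ge\gamma\ell_t/2$. By (2) and (3), for a constant $c'>0$,
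$$\Delta_{ij}^2\ge c'\,\frac{K}{|\mathcal U_t|}\sqrt{\log N}.$$
The first claim follows from (4). For a late inversion the right side is at least $c'(\log N)^{3/2}$, and (4) gives probability at most $N^{-3}$. A union bound over pairs completes the proof. ∎

### 3.2. Transition of One Participant

**Theorem 1.** *Under (2), every tilted OMP, including ordinary OMP, has the following properties.*

*(a) If $\alpha>1-\theta$, then w.h.p. the run, continued beyond $K$ steps if necessary, selects all of $\mathcal S$ after at most $N^{1-\alpha+o(1)}$ wrong selections. In particular $F\le N^{1-\alpha+o(1)}$, and $F=0$ if $\alpha>1$.*

*(b) If $\alpha<1$, then w.h.p. $F=N^{\min(\theta,1-\alpha)+o(1)}$. In particular, the $K$-step pursuit fails.*

*Proof:* (a) Let $\lambda=(1-o(1))\mu$ be the bound in Lemma 2. On $E$, each of the first $k+1$ wrong atoms selected while $\mathcal U_t\neq\emptyset$ has $\Delta_j\ge\lambda$. By (4) and Markov's inequality, w.h.p. at most $N^{1-\alpha+o(1)}$ indices $j\notin\mathcal S$ have this property. This number is less than $k$, so it bounds all wrong selections made before $\mathcal S$ is exhausted.

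(b) The upper bound follows from (a) and $F\le K$. For the lower bound, fix $0<\beta<\min(\theta,1-\alpha)$ and $\alpha'\in(\alpha,1-\beta)$. Put $\lambda'=\sqrt{2\alpha'\log N}$. We show that $\mathbb P(F\le N^\beta)\to0$.

*Step 1: a run with few errors passes through a low level.* Scale the signal so that $u_*=1$. Then $\|\mathbf x_{\mathcal W}\|^2=\kappa$. Call $i\in\mathcal W$ *regular* if
$$\sum_{j\in\mathcal W\setminus\{i\}}\Delta_{ij}\le\kappa(\log N)^{1/4}.$$
By Lemma 3 and Markov's inequality, w.h.p. all but $o(K)$ weak atoms are regular.

Fix $\eta\in(0,1)$ with $\alpha/(1-\eta)<\alpha'$. If $F\le N^\beta$, all but $o(K)$ weak atoms are selected before time $K$. One of the first $\lfloor\eta\kappa\rfloor$ of them is then regular. Call it $i$, let $t$ be its selection time, and put $\mathcal V=\mathcal U_t\cap\mathcal W$. We have $\|\mathbf x_{\mathcal V}\|^2\ge(1-\eta)\kappa$ and
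$$\|\mathbf x_{\mathcal V}\|^2s_i=x_i\frac{\langle\mathbf A_{\mathcal V}\mathbf x_{\mathcal V},\mathbf r_t\rangle}{\|\mathbf r_t\|}+\sum_{j\in\mathcal V}x_j(x_js_i-x_is_j).$$
On $E$, this gives
$$\ell_t\le|s_i|\le\sqrt{\frac{1+\delta}{1-\eta}}\,\mu+\frac{\sqrt2\,(\log N)^{1/4}}{1-\eta}\le\lambda'.$$
Hence $\mathbb P(F\le N^\beta,\ \min_{t<K}\ell_t>\lambda')\to0$.

*Step 2: a low level forces errors.* Draw a uniform subset $\mathcal R\subset\mathcal S^c$ of size $m=\lfloor N^{1-\beta}/\log N\rfloor$, independently of $\mathbf A$. The probability that $F\le N^\beta$ and $\mathcal R$ meets $\mathcal T_K$ is $o(1)$.

If $\mathcal R$ misses $\mathcal T_K$, the first $K$ steps and their levels agree with those of the run in which $\mathcal R$ is barred. Let $t_*$ be the first time at which the barred run has level at most $\lambda'$. Its residual at that time is independent of $\mathbf A_{\mathcal R}$. Agreement at step $t_*$ requires $|s_j(t_*)|\le\lambda'/\rho$ for every $j\in\mathcal R$. This has probability at most
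$$\big(1-N^{-\alpha'+o(1)}\big)^m\le\exp\big(-N^{1-\beta-\alpha'+o(1)}\big)\to0.$$
Together with Step 1, this proves the claim. ∎

### 3.3. Transition of the Fusion

By Theorem 1, any fixed number of tilted pursuits all fail w.h.p. when $\alpha<1$. Choosing the best of them does not move the transition. Fusing them can.

**Theorem 2.** *Assume (2), and let the signal have floor exponent $\nu$.*

*(a) If $\alpha>1-\nu$, then w.h.p. Algorithm 1 returns $\mathbf x$ exactly.*

*(b) If $\alpha<1-\nu$, then w.h.p. FACS with any fixed number of $K$-step tilted OMP participants does not return $\mathbf x$.*

*Proof:* Scale the signal so that $\xi_{\min}=1$.

(a) If $\nu=0$, Theorem 1(a) suffices. Let $\nu>0$. We show that run $p$ selects all of $\mathcal S\cap\Omega_p$. For this run, define
$$\mathcal B=\{j\in\mathcal S:y_j\le e^{-2\gamma}\},\qquad \mathcal B'=\{j\in\mathcal S:y_j\le e^{-\gamma}\}.$$
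The set $\mathcal B$ consists of the correct atoms outside $\Omega_p$ with $|x_j|\le e^\gamma$. The positions are random, so w.h.p. $|\mathcal B|\ge n(\gamma)/3$. Since $1-\alpha<\nu\le\theta$, Theorem 1(a) gives w.h.p.
$$F<\tfrac12\min(|\mathcal B|,k).\tag{5}$$
There is then a first time $t_0<K$ with $|\mathcal U_{t_0}|=k$.

Suppose that $|\mathcal U_{t_0}\cap\mathcal B'|\le F$. By (5), at least $|\mathcal B|/2$ members of $\mathcal B$ were selected before $t_0$, and at least $k/2$ members of $\mathcal S\setminus\mathcal B'$ were not. This gives at least $|\mathcal B|k/4$ inversions with first entry in $\mathcal B$. By Lemma 4, given $\mathbf x$, the expected number of such inversions on $E$ is at most $|\mathcal B|K/\log^2N$. So this case has probability $o(1)$.

Thus w.h.p. $|\mathcal U_{t_0}\cap\mathcal B'|>F$. Only $F$ correct atoms remain at time $K$, so some $i\in\mathcal B'$ is selected at a time in $[t_0,K)$. Any $j\in\mathcal U_K\cap\Omega_p$ would have $y_j\ge1\ge e^\gamma y_i$, making $(i,j)$ a late inversion. By Lemma 4, w.h.p. there is no such $j$.

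It follows that $\mathcal S\subset\Gamma$. As $|\Gamma|\le2K\le M$, the recovery is exact.

(b) The case $\nu=\theta$ follows from Theorem 3(a) below, whose proof uses only Lemma 1. Let $\nu<\theta$. Then $n(4\gamma)\le k/2$, and by Theorem 1(b) each run has $F>n(4\gamma)$ w.h.p.

Fix the position $i$ of an entry of magnitude one. Suppose that a run selects $i$ at a time $t<K$. Every $j\in\mathcal U_t$ with $|x_j|>e^{4\gamma}$ then makes $(i,j)$ an inversion. There is at least one such $j$, because $|\mathcal U_t|\ge F>n(4\gamma)$.

If $|\mathcal U_t|\le k$, this inversion is late. If $|\mathcal U_t|>k$, there are at least $k/2$ inversions with first entry $i$, whereas their expected number on $E$ is at most $K/\log^2N$. Both cases have probability $o(1)$ by Lemma 4. Hence w.h.p. every participant misses $i$. ∎

### 3.4. A Limit for Greedy Fusion

We now allow arbitrary selection rules and arbitrarily many participants.

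**Definition 2.** *A greedy procedure with budget $L$ performs finitely many steps. At each step it chooses a measurable score function $\phi(j,\mathbf a)$, using $\mathbf b$, the previous answers and an independent random seed. It is then shown the index $j$ that maximizes $\phi(j,\mathbf a_j)$, with ties broken by index, together with $\mathbf a_j$. It has no other access to $\mathbf A$, and it halts once it has seen $L$ distinct columns.*

The procedure may know $\xi_1,\dots,\xi_K$ and may use unlimited computation. OMP with any weights fixed in advance, orthogonal least squares and the randomized OMP of [3] are of this form. So are SP and CoSaMP, which see $O(K)$ new columns per iteration. Running several procedures gives a single procedure, even if they share their findings.

**Theorem 3.** *Assume (2).*

*(a) Let $L\le N^{\theta'+o(1)}$ and $\alpha<1-\theta'$, where $\theta'\in[\theta,1)$. W.h.p. a greedy procedure with budget $L$ sees only $o(K)$ weak atoms.*

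*(b) Let $L\le KN^{o(1)}$ and $\alpha<1-\theta$. Let $\Gamma$ be the union of the indices seen by such a procedure and the support of one BP solution. Then w.h.p.*
$$|\mathcal S\setminus\Gamma|\ge\Big(1-\frac{\alpha}{1-\theta}-o(1)\Big)\kappa.$$

*Proof:* (a) Scale so that $u_*=1$. Let $\pi(i)$ be the position of $\xi_i$, and let $\mathcal I=\{i:|\xi_i|\le1\}$. Fix a small $\eta>0$ and put $m=\lfloor\eta\kappa\rfloor$.

For $\mathcal J\subset\mathcal I$ with $|\mathcal J|=m$, consider the run in which the columns at $\pi(\mathcal I\setminus\mathcal J)$ are barred from every maximization. Let $D_{\mathcal J}$ be the event that this run sees all of $\pi(\mathcal J)$. If the actual run sees $m$ weak atoms, let $\mathcal J$ label the first $m$. The two runs agree up to that moment, so $D_{\mathcal J}$ occurs.

Fix $\mathcal J$. Condition on the seed, on $\pi(i)$ for $i\notin\mathcal J$, and on the columns in $\mathcal S\setminus\mathcal W$. Observing $\mathbf b$ is then equivalent to observing
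$$\mathbf b'=\mathbf A_{\mathcal W}\mathbf x_{\mathcal W}=\sum_{i\in\mathcal J}\xi_i\mathbf a_{\pi(i)}+\mathbf z.$$
Here $\mathbf z\sim\mathcal N(\mathbf 0,(\kappa-q)\mathbf I)$ with $q=\sum_{i\in\mathcal J}\xi_i^2\le\eta\kappa$. The vector $\mathbf z$ is independent of the unbarred columns and of the positions $\pi(i)$, $i\in\mathcal J$.

Let $\mathbb Q$ be the law under which $\mathbf b'\sim\mathcal N(\mathbf 0,\kappa\mathbf I)$ is itself independent of these columns and positions. Under $\mathbb Q$, the barred run is independent of $\pi(\mathcal J)$, which is a uniform $m$-subset of $N-K+m$ positions. Therefore
$$\mathbb Q(D_{\mathcal J})\le\Big(\frac L{N-K}\Big)^m.\tag{6}$$
The likelihood ratio $\Lambda_{\mathcal J}=d\mathbb P/d\mathbb Q$ satisfies
$$\log\Lambda_{\mathcal J}=\frac M2\log\frac{\kappa}{\kappa-q}+\frac{\|\mathbf b'\|^2}{2\kappa}-\frac{\|\mathbf z\|^2}{2(\kappa-q)}.$$
On $E$, this is at most $\tau=-\frac M2\log(1-\eta)+\delta M$ for every $\mathcal J$. Also
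$$\mathbb P\big(D_{\mathcal J}\cap\{\Lambda_{\mathcal J}\le e^\tau\}\big)\le e^\tau\,\mathbb Q(D_{\mathcal J}).$$
Sum over the at most $2^K$ sets $\mathcal J$ and use (2) and (6). The probability that $E$ holds and $m$ weak atoms are seen is at most
$$\exp\Big(\kappa\log N\,\big[-\alpha\log(1-\eta)-\eta(1-\theta')+o(1)\big]\Big).$$
This tends to zero for every sufficiently small $\eta$, which proves (a).

(b) Fix $\beta\in(\theta,1)$ and put $\lambda=\sqrt{2(1-\beta)\log N}$. For a fixed unit vector $\mathbf u$,
$$\mathbb P(\|\mathbf A^T\mathbf u\|_\infty<\lambda)\le\exp(-N^{\beta+o(1)}).$$
The unit sphere has a $(1/N)$-net with at most $(3N)^M=\exp(N^{\theta+o(1)})$ points, and w.h.p. every column has norm at most $N$. Hence w.h.p. $\|\mathbf A^T\mathbf u\|_\infty\ge\lambda-1$ for all unit $\mathbf u$.

By linear programming duality, there is $\mathbf v$ with $\|\mathbf A^T\mathbf v\|_\infty\le1$ and $|\langle\mathbf a_j,\mathbf v\rangle|=1$ on the support of the BP solution. Thus $\|\mathbf v\|\le1/(\lambda-1)$. On $E$, the number of correct atoms in that support is at most
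$$\|\mathbf A_{\mathcal S}^T\mathbf v\|^2\le\frac{(1+\delta)M}{(\lambda-1)^2}=\Big(\frac\alpha{1-\beta}+o(1)\Big)\kappa.\tag{7}$$
Let $\beta\downarrow\theta$, and combine (7) with (a) and $|\mathcal W|\ge\kappa$. ∎

For pursuits that return every atom they select, the condition $|\Gamma|\le M$ of FACS enforces the budget by itself. Theorem 3 therefore covers any number of them. It also covers FACS(OMP,SP,BP) of [1], provided that SP runs for $N^{o(1)}$ iterations.

The limit $\alpha=1-\theta$ is tight. Algorithm 1 attains it when $\nu=\theta$. By Theorem 1(a), one OMP run with $K+o(K)$ steps attains it for every signal satisfying (2).

This identifies the source of the gain. A $K$-step participant spends a few steps on wrong atoms and must leave out equally many correct ones. Fusion repairs the loss when the participants can be made to leave out different atoms.

## 4. EXAMPLES AND RESULTS

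We evaluate the thresholds for the Rademacher sparse signals (RSS) and Gaussian sparse signals (GSS) of [1], and for one further family.

- For RSS, $\kappa=K$ and $\nu=\theta$.
- For a two-level signal with half the magnitudes equal to $1$ and half equal to $10$, $\kappa=0.505K$ and $\nu=\theta$.
- For GSS, we condition on the values. The Glivenko–Cantelli theorem gives $\kappa/K\to\max_u u^{-2}\mathbb E[X^2\mathbf 1_{|X|\le u}]\approx0.214$, where $X\sim\mathcal N(0,1)$. The dynamic range is w.h.p. at most $N^2$. The count $n(4\gamma)$ is bounded in probability, so $\nu=0$.

**Table 1:** Thresholds for $M/(K\log N)$. The BP column is the known necessary value [11], which also follows from (7).

| Signal | $K$-step OMP | Algorithm 1 | Greedy limit | BP |
|---|---|---|---|---|
| RSS | $2$ | $2(1-\theta)$ | $2(1-\theta)$ | $2(1-\theta)$ |
| Two-level | $1.01$ | $1.01(1-\theta)$ | $1.01(1-\theta)$ | $2(1-\theta)$ |
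| GSS | $\approx0.428$ | $\approx0.428$ | $\approx0.428(1-\theta)$ | $2(1-\theta)$ |

For two-level signals with $K=\sqrt N$, Algorithm 1 needs asymptotically about half as many measurements as either $K$-step OMP or BP. For RSS, FACS(OMP,SP,BP), with SP limited as above, cannot improve on the leading constant of BP alone. These are leading-order statements with slowly decaying error terms, so they do not predict the gains at the dimension $N=500$ simulated in [1].

## 5. CONCLUSIONS

In the noiseless Gaussian model (2), fusion can move the phase transition. For signals with floor exponent $\nu$, two tilted runs of OMP lower it from $2\kappa\log N$ to $2(1-\nu)\kappa\log N$, and no fixed number of such runs does better. No greedy fusion that sees $KN^{o(1)}$ atoms passes $2\kappa\log(N/K)$ to leading order, even with one BP participant. The transition of SP itself and the effect of measurement noise are not determined here.
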